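# Global consistency in the Ord-Horn subclass: tight bounds on size and level

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of enforcing global consistency on a set of constraints in $n$ variables from the Ord-Horn subclass of Allen's interval algebra. Koubarakis gave an algorithm for this task whose output is a set of disjunctions of interval constraints. He proved a doubly exponential bound on its running time and asked whether polynomial time is possible. We show that the number of disjunctions needed in the worst case is $n^{(4/5+o(1))n}$. The lower bound uses no complexity assumption, and it remains valid if the disjunctions may also contain linear constraints on the endpoints. The upper bound is attained by an algorithm running in time $n^{4n/5}2^{O(n)}$. We also determine the level of local consistency that must be enforced in the worst case to obtain global consistency. For every $n\ge 3$ it is exactly $\lfloor 3(n+2)/4\rfloor$. The previous lower bound was $\lfloor n/2\rfloor+2$.

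*Keywords:* Interval algebra; Ord-Horn constraints; Global consistency; Variable elimination; Lower bounds

## 1. Introduction

The Ord-Horn subclass $\mathcal H$ of Allen's interval algebra [1] was introduced by Nebel and Bürckert [11]. Unless P = NP, it is the greatest tractable subclass that contains all basic relations. Applications often need more than a consistency test. If a constraint set is *globally consistent*, then any variables can be eliminated by deleting the constraints that mention them, and solutions can be built in any variable order without backtracking [4, 5].

For smaller subclasses a constant level of local consistency yields global consistency. The level is 3 for the continuous endpoint subclass [13] and 5 for the pointizable subclass [8]. Further subclasses were studied by Bessière, Isli and Ligozat [2]. Wrona [14] characterized the Ord-Horn languages for which some constant level suffices. For $\mathcal H$ itself, Koubarakis [9, Theorem 7.2] showed that level $\lfloor n/2\rfloor+2$ can be necessary with $n$ variables.

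Koubarakis also gave an algorithm that turns a set of $\mathcal H$-constraints into an equivalent globally consistent set of *disjunctions* of $\mathcal H$-constraints. His bound on its running time is doubly exponential. His example does not force a large output, and he left open whether a polynomial-time algorithm exists [9, Section 7.2]. Enumerating all orderings of the endpoints gives the upper bound $n^{(2+o(1))n}$. We know of no published superpolynomial lower bound. The recent non-redundancy bounds of [10] concern binary interval constraints and are at most quadratic.

In this paper we determine both the level and the size. Our results are as follows.

- For every $n\ge3$, enforcing strong $\lfloor 3(n+2)/4\rfloor$-consistency makes every consistent set of $\mathcal H$-constraints in $n$ variables globally consistent. No lower level does (Theorems 4.1 and 4.2).
- There are consistent sets of $\mathcal H$-constraints in $n$ variables for which every equivalent globally consistent set of disjunctions has at least $(n/\log^2 n)^{4n/5}2^{-O(n)}$ members (Theorem 5.1). The disjuncts may be arbitrary Allen constraints or linear constraints on the endpoints. This answers the question of [9] negatively for the output format used there.
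- An equivalent globally consistent set of disjunctions of $\mathcal H$-constraints can always be computed in time $n^{4n/5}2^{O(n)}$ (Theorem 6.1). Hence the constant $4/5$ is optimal.

The size bound concerns explicit sets of disjunctions. Testing whether one given partial valuation extends to a solution remains a polynomial problem. We work over the reals, and all proofs also apply to the rationals.

Section 2 gives the definitions. Section 3 analyses how a partial valuation can fail to extend. Section 4 determines the level of local consistency. Sections 5 and 6 prove the lower and upper bounds on size. Section 7 lists open problems.

## 2. Preliminaries

An interval variable $i$ has real endpoints $i^-<i^+$. An *Allen constraint* $i\,R\,j$ states that the basic relation between $i$ and $j$ belongs to the set $R$. It is an *$\mathcal H$-constraint* if it is equivalent to a conjunction of Ord-Horn clauses on the four endpoints. An Ord-Horn clause is a disjunction of disequations $p\ne q$ and at most one inequality $p\le q$.

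Only a few such clauses are needed. For $s\in\{-,+\}$, let $\bar s$ denote the opposite side.

**Definition 2.1.** An *endpoint clause* is one of the following:

1. a *plain inequality* $p\le q$;
2. a *guarded inequality* $i^s=j^s\to i^{\bar s}\le j^{\bar s}$;
3. a *negative clause*, $p\ne q$ or $i^-\ne j^-\vee i^+\ne j^+$.

The *guard pair* of a guarded inequality is $\{i^s,j^s\}$. The guard pairs of a negative clause are the one or two pairs in its disequations.

The $\mathcal H$-constraints between $i$ and $j$ are exactly the conjunctions of endpoint clauses on $i$ and $j$ ([11]; see also [9, Section 5]). Indeed, each of the conditions $i^+=j^-$, $i^-=j^+$ and $i^-=j^-\wedge i^+=j^+$ fixes the basic relation. The condition $i^s=j^s$ leaves open only the comparison of $i^{\bar s}$ with $j^{\bar s}$.

For a set $C$ of $\mathcal H$-constraints, $cl(C)$ denotes the corresponding endpoint clauses, together with $i^-\le i^+$ and $i^-\ne i^+$ for every variable $i$. Throughout, $C$ is consistent, $X$ is its set of variables, and $n=|X|$. Logarithms are to base 2.

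**Definition 2.2** [4]. Let $C'$ be a set of constraints of any form on $X$. Let $C'(V)$ consist of those that mention only variables of $V\subseteq X$. The set $C'$ is *$k$-consistent* if, whenever $|V|=k-1$ and $i\notin V$, every solution of $C'(V)$ extends to a solution of $C'(V\cup\{i\})$. It is *strong $k$-consistent* if it is $k'$-consistent for all $k'\le k$. It is *globally consistent* if it is strong $n$-consistent.

To *enforce* strong $k$-consistency is to add implied constraints on at most $k-1$ variables until this property holds.

**Definition 2.3.** A *disjunction* is a finite disjunction of Allen constraints. A *mixed disjunction* may also contain linear comparisons ($\le$, $<$, $=$, $\ne$) of endpoints, with arbitrary real coefficients and constants.

All basic relations belong to $\mathcal H$. So every disjunction can be written as a disjunction of $\mathcal H$-constraints.

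A *nogood* of $C$ is a valuation of some $V\subseteq X$ by intervals that does not extend to a solution of $C$.

**Lemma 2.1.** *A set $C'$ equivalent to $C$ is globally consistent if and only if every nogood of $C$, with domain $V$, violates a member of $C'(V)$.*

**Proof.** If $C'$ is globally consistent, a solution of $C'(V)$ extends to all of $X$, one variable at a time. Conversely, if no solution of $C'(V)$ is a nogood, each one extends to a solution of $C'$, and so to a solution of $C'(V\cup\{i\})$. □

Our two constructions compare only left endpoints with left endpoints, and right endpoints with right endpoints. We therefore fix a large number $L$ and write $\langle x,y\rangle$ for the interval with endpoints $x$ and $L+y$. We call $x$ and $y$ its *coordinates*. The number $L$ is taken so large that, for the coordinates in use, every left endpoint precedes every right endpoint.

For odd $l$, let $in_l(i)$ be the left coordinate of $i$ and $out_l(i)$ the right one. For even $l$ the roles are exchanged, so $in_l=out_{l-1}$. Put
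$$G_l(i,j):\qquad in_l(i)=in_l(j)\ \to\ out_l(i)\le out_l(j).$$

**Example 2.1.** The $\mathcal H$-constraint $G_1(i,j)$ allows every basic relation except *started-by*, and $G_2(i,j)$ allows every one except *finishes*. Suppose that $G_l(i,g)$ and $G_l(g,j)$ hold, that $i=j=\langle x,x\rangle$, and that $in_l(g)=x$. Then $g=\langle x,x\rangle$. We say that $g$ is *squeezed* between $i$ and $j$.

## 3. Refuting a partial valuation

Let $M$ be a set of endpoint clauses and $\alpha$ a valuation of a set $V$ of variables. The variables in $V$ and their endpoints are *visible*. The others are *hidden*, and $d$ denotes the number of hidden variables. We say that $\alpha$ *extends over $M$* if the hidden endpoints can be given real values so that $M$ holds.

The algorithm in Fig. 1 tests this. It is a variant of the consistency algorithms of [9, 12]. We are interested in the structure of its runs.

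The algorithm maintains an equivalence relation $\approx$ on the endpoints. A class is *fixed* if it contains a visible endpoint, and its *value* is then the value of that endpoint under $\alpha$. The other classes are *loose*.

An inequality $p\le q$ is *active* if it is a plain inequality of $M$, or the conclusion of a guarded inequality of $M$ whose guard pair lies in one class. An active inequality with $p\not\approx q$ gives an *arc* from the class of $p$ to the class of $q$. A *descending path* is a simple directed path from a fixed class to a fixed class of smaller value, all of whose interior classes are loose.

```
Algorithm REFUTE
Input: A set M of endpoint clauses and a partial valuation α.
Output: "extendable", a negative clause, or a descending path.
Method:

Group the visible endpoints into classes by their values
Put each hidden endpoint in a class of its own
Repeat
    If some negative clause has each guard pair inside a class
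        then return that clause
    Else if there is a descending path then return it
    Else if there is a simple directed cycle then merge its classes
    Else return "extendable"
```

Fig. 1. Testing whether a partial valuation extends.

A merged cycle contains at most one fixed class. Otherwise the segment from its fixed class of greatest value to the next fixed class would be a descending path. Thus fixed classes always have well-defined, distinct values.

A clause is *used* if it is returned, or if it supplies an arc of a merged cycle or of the returned path. We choose one clause for each arc. Let $K$ be the graph on the endpoints with an edge $\{p,q\}$ for each inequality $p\le q$ on the cycles merged so far. Induction on the merges gives the following invariant.

> **(I)** Every component of $K$ lies in one class. Every loose class is a component of $K$. Every component inside a fixed class contains a visible endpoint.

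**Example 3.1.** Let $g$ be hidden, and let $\alpha$ give the same interval to $a,b,c,e,h$. Let $M$ consist of
$$a^-\le g^-,\quad g^-\le b^-,\quad G_1(h,g),\quad G_1(g,c),\quad g^+\ne e^+.$$
The first cycle merges $g^-$ with the visible left endpoints. This activates both guarded inequalities, and a second cycle merges $g^+$ with the visible right endpoints. The negative clause is then returned. All five clauses are used.

**Lemma 3.1.** *If REFUTE returns "extendable", then $\alpha$ extends over $M$. In every run at most $4d+1$ clauses are used.*

**Proof.** Suppose that "extendable" is returned. Add an arc from each fixed class to each fixed class of greater value. A simple cycle in the enlarged graph would use an added arc, so it would contain two fixed classes. The segment leaving its fixed class of greatest value would then be a descending path of original arcs. Hence the enlarged graph is acyclic.

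We can therefore give distinct real values to the classes, keeping the values of the fixed ones and respecting all arcs. All active inequalities then hold. Every remaining clause has a guard pair whose endpoints receive different values, so it holds as well.

Initially there are $2d$ loose classes. A cycle with $h\ge2$ arcs reduces their number by $h-1\ge h/2$. If $\ell$ loose classes remain at the end, the cycles have used at most $2(2d-\ell)$ clauses. The last step uses at most $\ell+1$. □

The next lemma identifies the equalities of $\alpha$ on which a refutation depends.

**Lemma 3.2.** *Suppose that REFUTE returns a clause or a path. Let $\sim$ be an equivalence relation on the endpoints that contains the edges of $K$ and the guard pairs of all used clauses. Let $E$ be the conjunction of the equations $p=q$ over all visible $p\sim q$. Then the used clauses imply either $\neg E$, or $E\to p\le q$ for some visible $p,q$ with $\alpha(p)>\alpha(q)$.*

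**Proof.** Let $\gamma$ be an assignment of reals to all endpoints that satisfies $E$ and the used clauses. We show by induction that, at each stage, $\gamma$ is constant on the components of the current graph $K$. At any stage where this holds, we have
$$p\approx q\ \text{ and }\ p\sim q\quad\Longrightarrow\quad\gamma(p)=\gamma(q).\tag{1}$$
In a loose class this follows from (I). In a fixed class, (I) connects $p$ and $q$ in $K$ to visible endpoints $p'$ and $q'$. Then $p'\sim q'$, so $E$ gives $\gamma(p')=\gamma(q')$.

Consider the next cycle to be merged. By (1), the guards of its clauses hold under $\gamma$, and hence so do its inequalities. In each class of the cycle, the endpoint where the cycle enters is $\sim$-equivalent to the endpoint where it leaves. For a loose class this follows from (I). For the fixed class, if there is one, it follows by going around the rest of the cycle. By (1), these two endpoints have equal values under $\gamma$. So the inequalities form a closed chain and all hold with equality. This completes the induction.

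If a negative clause is returned, (1) shows that $\gamma$ violates it. So no such $\gamma$ exists, and $\neg E$ is implied.

If a path is returned, its inequalities hold under $\gamma$ by (1), and $\gamma$ is constant on its interior classes. By (I), its first and last endpoints are connected in $K$ to visible endpoints $p$ and $q$. These do not depend on $\gamma$. They satisfy $\alpha(p)>\alpha(q)$ and $\gamma(p)\le\gamma(q)$. □

We may take $\sim$ to be the final relation $\approx$. Then $\alpha$ satisfies $E$, so $\alpha$ does not extend over the used clauses.

## 4. From local to global consistency

Put $w_n=\lfloor(3n+2)/4\rfloor$, so that $w_n+1=\lfloor 3(n+2)/4\rfloor$.

**Lemma 4.1.** *Let $M\subseteq cl(C)$ be inclusion-minimal such that $\alpha$ does not extend over $M$. If $w$ visible and $d$ hidden variables occur in $M$, then $w\le3d+2$. Consequently $w\le w_n$.*

**Proof.** Run REFUTE on $M$, ignoring variables that do not occur in $M$. By Lemmas 3.1 and 3.2 and minimality, $|M|\le4d+1$. Each clause mentions at most two variables, which settles the case $d=0$.

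Let $d\ge1$. The set $M$ cannot be split into two non-empty parts with no common hidden variable, since $\alpha$ would extend over each part and hence over $M$. So every clause mentions a hidden variable. Moreover, the clauses with two hidden variables form a connected graph on the $d$ hidden variables, so there are at least $d-1$ of them.

At most $3d+2$ clauses remain, each with at most one visible variable. Thus $w\le 3d+2$, and $4w\le3(w+d)+2\le3n+2$. □

**Theorem 4.1.** *Let $C$ be a consistent set of $\mathcal H$-constraints in $n$ variables. Every strong $(w_n+1)$-consistent set $C'\supseteq C$ equivalent to $C$ is globally consistent.*

**Proof.** Suppose not. By Lemma 2.1 there are a set $V$, a solution $\alpha$ of $C'(V)$, and a set $M\subseteq cl(C)$ over which $\alpha$ does not extend. Choose them so that as few hidden variables as possible occur in $M$. We may shrink $M$ to a minimal set and then restrict $\alpha$ to the variables occurring in $M$. By Lemma 4.1, we then have $|V|\le w_n$.

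Suppose that no hidden variable occurs in $M$. Then $\alpha$ violates a clause of $cl(C)$. A clause on a single variable has the same truth value for all intervals, and it is true because $C$ is consistent. So the violated clause comes from a constraint of $C$ between two variables of $V$. This constraint is in $C'(V)$, a contradiction.

Hence a hidden variable $i$ occurs in $M$. By $(|V|+1)$-consistency, $\alpha$ extends to a solution of $C'(V\cup\{i\})$. This valuation does not extend over $M$ either, and it leaves fewer hidden variables in $M$. This contradicts our choice. □

We now show that this level cannot be lowered, by chaining copies of Example 3.1.

**Theorem 4.2.** *For every $n\ge3$ there is a consistent set of $\mathcal H$-constraints in $n$ variables that cannot be made globally consistent by adding implied constraints, of any form, on fewer than $w_n$ variables each. In particular, enforcing strong $w_n$-consistency does not suffice.*

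**Proof.** First let $n=4d+2$ with $d\ge1$. The variables are $g_0$, $e$, and $a_l,b_l,c_l,g_l$ for $1\le l\le d$. The constraints are
$$in_l(a_l)\le in_l(g_l)\le in_l(b_l),\qquad G_l(g_{l-1},g_l),\qquad G_l(g_l,c_l)\qquad(1\le l\le d),$$
together with $out_d(g_d)\ne out_d(e)$.

Let $V$ consist of the $3d+2=w_n$ variables other than $g_1,\dots,g_d$. Let $\alpha$ give each of them the value $\langle0,0\rangle$. In any extension, $g_1,\dots,g_d$ are squeezed in turn to $\langle0,0\rangle$, and the last constraint fails. So $\alpha$ is a nogood.

If any one variable of $V$ is released, a solution exists, as the following table shows. Call $g_j$ *idle* if $in_j(g_j)=0$ and $out_j(g_j)=-1$. In the three middle rows, $g_j=\langle0,0\rangle$ for $j<l$, and $g_j$ is idle for $j>l$.

| Released variable | Its new value | Hidden variables |
|---|---|---|
| $g_0$ | $\langle1,1\rangle$ | all idle |
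| $a_l$ | $\langle-1,-1\rangle$ | $g_l=\langle-1,-1\rangle$ |
| $b_l$ | $\langle1,1\rangle$ | $g_l=\langle1,1\rangle$ |
| $c_l$ | $\langle1,1\rangle$ | $in_l(g_l)=0,\ out_l(g_l)=1$ |
| $e$ | $\langle1,1\rangle$ | all $\langle0,0\rangle$ |

To check the rows, note that an idle $g_j$ always has $in_j(g_{j-1})\ne0$. So the guard of $G_j(g_{j-1},g_j)$ is false.

It follows that $\alpha$ satisfies every implied constraint on a proper subset of $V$. No original constraint lies within $V$, so Lemma 2.1 gives the claim.

For general $n\ge3$, put $d=\lceil(n-2)/4\rceil$. Identify $g_0$ with $4d+2-n\le3$ of the variables $b_1,c_1,e$. Now $|V|=n-d=w_n$, and $\alpha$ is still a nogood. The first row remains a solution when the identified variables all take the value $\langle1,1\rangle$. The rows for the other variables of $V$ are unaffected. □

## 5. A lower bound on the number of constraints

We construct a large family of nogoods on one set of variables such that no implied disjunction excludes two of them. This is the fooling-set method familiar from lower bounds on CNF size (see, e.g., [6]). To show that two nogoods cannot be excluded together, we move one slightly towards the other. On the order of the endpoints this acts as the lexicographic operation used in [3].

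Fix $D\ge1$ and $m\ge2$, and put $N=(D+1)m$. Split $\{1,\dots,N\}$ into consecutive *blocks* $B_0,\dots,B_D$ of $m$ elements each. Block indices are taken modulo $D+1$. For $1\le h\le D$, let $t\oplus h$ be $t+hm$ reduced modulo $N$ into $\{1,\dots,N\}$. The map $t\mapsto t\oplus h$ sends $B_b$ onto $B_{b+h}$.

In what follows, $1\le t,t'\le N$, $1\le l\le2D$ and $1\le h\le D$. The set $C_{D,m}$ has the following $(5D+4)N$ variables:

- the visible variables $g_{0,t}$, $c_{l,t}$ and $a_{h,t}$, which form the set $V$;
- the hidden variables $g_{l,t}$, $x_t$, $y_t$ and $z_t$.

The variables $g_{l,1},\dots,g_{l,N}$ form *layer $l$*, and similarly for layer 0. We name the coordinates of the variables $a_{h,t}$ as follows: $f_{2h-1,t}$ is the left coordinate of $a_{h,t}$, and $f_{2h,t\oplus h}$ is its right coordinate. The constraints, for all values of the indices, are
$$in_l(g_{l,t})=f_{l,t},\tag{2}$$
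$$G_l(g_{l-1,t'},g_{l,t}),\qquad G_l(g_{l,t},c_{l,t'}),\tag{3}$$
$$x_t^-=g_{0,t}^-,\qquad x_t^-=g_{2D,t'}^-\to x_t^+=g_{2D,t'}^+,\tag{4}$$
$$y_t^+=x_t^+,\qquad z_t^+=g_{0,t}^+,\qquad y_t^+=z_t^+\to y_t^-\le z_t^-,\qquad z_t^-<y_{t+1}^-,\tag{5}$$
where $y_{N+1}=y_1$. Each is a conjunction of endpoint clauses on two variables, and so is an $\mathcal H$-constraint.

Let $\pi_1,\dots,\pi_{2D},\rho_1,\dots,\rho_{2D}$ be permutations of $\{1,\dots,N\}$ that preserve every block. They define a valuation of $V$ by
$$g_{0,t}=\langle t,t\rangle,\qquad c_{l,t}=\langle\rho_l(t),\rho_l(t)\rangle,\qquad f_{l,t}=\pi_l(t).$$
Let $F$ be the set of these valuations. Then $|F|=(m!)^{4D(D+1)}$.

**Lemma 5.1.** *Every $\alpha\in F$ is a nogood of $C_{D,m}$.*

**Proof.** Suppose that $\alpha$ extends to a solution, and fix $t$. Layer 0 contains the interval $\langle t,t\rangle$. If layer $l-1$ contains it, then $g_{l,\pi_l^{-1}(t)}$ is squeezed between this interval and $c_{l,\rho_l^{-1}(t)}$. So layer $l$ contains it too.

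Thus layer $2D$ contains $\langle t,t\rangle$, and (4) gives $x_t=\langle t,t\rangle$. By (5), $y_t^+=z_t^+$, and hence $y_t^-<y_{t+1}^-$. This cannot hold for all $t$. □

Now let $\alpha,\alpha'\in F$ be distinct, let $0<\varepsilon<1/(2N)$, and put
$$\mu=(1-\varepsilon)\alpha+\varepsilon\alpha'.$$
Every coordinate of $\mu$ lies in $[1,N]$ and differs by less than $1/2$ from the corresponding integer coordinate of $\alpha$. This gives the following rule.

> **(L)** Two coordinates that differ under $\alpha$ compare under $\mu$ as they do under $\alpha$. Two coordinates that are equal under $\alpha$ compare under $\mu$ as they do under $\alpha'$.

**Lemma 5.2.** *The valuation $\mu$ extends to a solution of $C_{D,m}$.*

**Proof.** We assign the layers in increasing order. Each $g_{l,t}$ will either be *diagonal*, meaning equal to $\langle\xi,\xi\rangle$ with $\xi\in[1,N]$, or satisfy $out_l(g_{l,t})\in\{0,N+1\}$. The variables of layer 0 and all $c_{l,t}$ are diagonal under $\mu$.

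Let $\xi$ be the value of $f_{l,t}$, and set $in_l(g_{l,t})=\xi$. Among the constraints (3) for this $l$ and $t$, those with a true guard are of two kinds:

- a variable $\langle\xi,\xi\rangle$ in layer $l-1$ demands $out_l(g_{l,t})\ge\xi$;
- a variable $c_{l,t'}=\langle\xi,\xi\rangle$ demands $out_l(g_{l,t})\le\xi$.

Set $out_l(g_{l,t})$ to $\xi$ if both kinds occur, to $N+1$ if only the first occurs, and to $0$ otherwise. This satisfies (2) and (3).

Put $x_t=\langle t,t\rangle$ if layer $2D$ contains $\langle t,t\rangle$, and $x_t=\langle t,0\rangle$ otherwise. Since $out_{2D}$ is the left coordinate, a variable of layer $2D$ with left coordinate $t$ is diagonal. So (4) holds.

Suppose that layer $2D$ contains $\langle t,t\rangle$. Going down through the layers, we find for every $l$ some $f_{l,t'}$ with value $t$ and some $c_{l,t''}=\langle t,t\rangle$ under $\mu$. Comparing these with $g_{0,t}$ and using (L), we see that they have the same values under both $\alpha$ and $\alpha'$. So the permutations defining $\alpha$ and $\alpha'$ have the same preimages $\pi_l^{-1}(t)$ and $\rho_l^{-1}(t)$ for all $l$.

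Since $\alpha\ne\alpha'$, this fails for some $t_0$, and then $x_{t_0}^+\ne g_{0,t_0}^+$. Assign all $y_t^+$ and $z_t^+$ as (5) requires. The guard in (5) is false for $t_0$. Finally, give increasing values in $[0,1]$ to
$$z_{t_0}^-,\ y_{t_0+1}^-,\ z_{t_0+1}^-,\ \dots,\ z_{t_0-1}^-,\ y_{t_0}^-,$$
with indices taken cyclically. All constraints now hold. □

In particular, $C_{D,m}$ is consistent. The set on which an Allen constraint is false need not be convex, so one more step is needed. This is the purpose of the blocks.

**Lemma 5.3.** *For any $i,j\in V$, the basic relation between $i$ and $j$ under $\mu$ equals the one under $\alpha$ or the one under $\alpha'$.*

**Proof.** All left endpoints precede all right endpoints. So the basic relation is determined by the comparison of the left coordinates and that of the right coordinates. By (L), if $\alpha$ has a tie in neither comparison, the relation is as under $\alpha$. If it has a tie in both, the relation is as under $\alpha'$.

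Suppose that under $\alpha$ both left coordinates equal $t\in B_b$, while the right coordinates differ. The visible variables with left coordinate $t$ are of two kinds. Some are equal to $\langle t,t\rangle$. The others are exactly one variable $a_{h,t'}$ for each $h$, with right coordinate in $B_{b+h}$. The blocks $B_b,B_{b+1},\dots,B_{b+D}$ are distinct, so the right coordinates of $i$ and $j$ lie in different blocks.

Each coordinate lies in the same block under all members of $F$. So the right coordinates compare in the same way under $\alpha$, $\alpha'$ and $\mu$. By (L), the left coordinates compare under $\mu$ as under $\alpha'$. Hence the relation is as under $\alpha'$.

A tie in the right coordinates alone is treated in the same way, with $B_{b-h}$ in place of $B_{b+h}$. □

**Theorem 5.1.** *For all sufficiently large $n$ there is a consistent set of $\mathcal H$-constraints in $n$ variables such that every equivalent globally consistent set of mixed disjunctions has at least*
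$$\left(\frac{n}{\log^2n}\right)^{4n/5}2^{-O(n)}$$
*members.*

**Proof.** Let $C'$ be a globally consistent set of mixed disjunctions equivalent to $C_{D,m}$. By Lemmas 2.1 and 5.1, every member of $F$ violates some disjunction in $C'(V)$.

Suppose that distinct $\alpha,\alpha'\in F$ violate the same disjunction $\phi$. We claim that every disjunct of $\phi$ is false under $\mu$ when $\varepsilon$ is small enough.

- For an Allen constraint this follows from Lemma 5.3.
- A linear inequality or disequation is false on a convex set, which contains $\alpha$ and $\alpha'$.
- A linear equation is false on an open set, which contains $\alpha$.

So $\mu$ violates $\phi$. But $\phi$ is implied by $C_{D,m}$, and this contradicts Lemma 5.2. Therefore
$$|C'|\ge|F|=(m!)^{4D(D+1)}.$$

Take $D=\lfloor\log n\rfloor$ and $m=\lfloor n/((5D+4)(D+1))\rfloor$. Add unconstrained hidden variables to reach $n$; this does not affect the argument. Then
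$$4D(D+1)m=\tfrac45n-O(n/\log n),\qquad\log m=\log n-2\log\log n-O(1).$$
Since $\log m!\ge m(\log m-2)$, we obtain $\log|F|\ge\frac45n(\log n-2\log\log n)-O(n)$. □

The input has $O(n^2)$ constraints, so no polynomial-time algorithm can write such a set. Auxiliary variables in $C'$ would not help, since the proof counts only members of $C'(V)$.

## 6. A matching algorithm

By Lemma 3.2, every nogood violates an implied clause determined by an equivalence relation and at most one further pair of endpoints. We show that these equivalence relations can be drawn from a family of size $n^{4n/5}2^{O(n)}$.

The first lemma shows that plain inequalities contribute only a factor $2^{O(n)}$. It uses the standard device of recording a directed graph by its degree vector. For a set $P$ of plain inequalities, a *tight set* is the set of those members that hold with equality in some given solution of $P$.

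**Lemma 6.1.** *For a set $P$ of plain inequalities on $\nu$ endpoints, we can list in time $2^{O(\nu)}$ at most $16^\nu$ subsets of $P$ that include all tight sets.*

**Proof.** For an integer vector $z$, let $\sigma_z$ consist of the members of $P$ that hold with equality in all solutions $\beta$ of $P$ with $z\cdot\beta=0$. This set can be computed by linear programming. List $\sigma_z$ for all $z$ with $\|z\|_1\le2\nu$. There are at most $2^\nu\binom{3\nu}{\nu}\le16^\nu$ such vectors.

Let $\sigma$ be the tight set of a solution $\beta_0$. Choose a spanning forest of $\sigma$, viewed as an undirected graph. Define $z$ by
$$z\cdot\beta=\sum(\beta(q)-\beta(p)),$$
where the sum ranges over the inequalities $p\le q$ of the forest. Then $\|z\|_1\le2\nu$.

For a solution $\beta$ of $P$, all terms are non-negative. So $z\cdot\beta=0$ forces equality on the forest, and hence on all of $\sigma$. Since also $z\cdot\beta_0=0$, we have $\sigma_z=\sigma$. □

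We turn to the guarded inequalities. The *rank* of an equivalence relation is the number of elements minus the number of classes. On $\nu$ elements there are at most $2^\nu\nu^r$ equivalence relations of rank $r$. To specify one, choose the $r$ elements that are not least in their class, and name the least element of the class of each.

Run REFUTE on $cl(C)$ and a nogood $\alpha$ with $d$ hidden variables. Let $\tau$ be the equivalence relation on $X$ generated by the pairs $\{i,j\}$ of the guarded inequalities on merged cycles. After such a merge, both the guard pair and the pair in the conclusion lie within classes. So $\tau$-equivalent variables have $\approx$-equivalent left endpoints and $\approx$-equivalent right endpoints.

Call a variable *open* if at least one of its endpoints lies in a loose class. In a class of $\tau$, either all variables are open or none is. Let $u$ be the number of open $\tau$-classes.

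**Lemma 6.2.** *Throughout the run, $\operatorname{rank}\tau\le2(d-u)$.*

**Proof.** Initially the rank is $0$ and $u=d$. Consider one merge, and let "open" refer to the state before it. Every arc of the cycle has an end in a loose class, so each guarded inequality on the cycle mentions an open variable. If it also mentions a variable that is not open, its arc touches the fixed class. There are at most two such arcs.

First add to $\tau$ the pairs of two open variables. If this raises the rank by $x$, then $u-x$ open $\tau$-classes remain. Next add the other pairs. They raise the rank by at most 2, and if there are any, at least one of the remaining open classes is joined to a class that is not open. No variable becomes open through a merge. Hence the rank rises by at most twice the decrease in $u$. □

**Definition 6.1.** A *code* for $C$ is a triple $(\sigma,\tau,\lambda)$ such that

1. $\sigma$ is empty or is on the list of Lemma 6.1 for the plain inequalities of $cl(C)$;
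2. $\tau$ is an equivalence relation on $X$, and $\lambda$ is one on the $2n$ endpoints;
3. $\operatorname{rank}\tau+\operatorname{rank}\lambda\le4n/5+2$.

A triple satisfying the first two conditions *generates* an equivalence relation $\sim$ on the endpoints. This is the least one that contains $\lambda$, the pairs occurring in $\sigma$, and the pairs $\{i^-,j^-\}$ and $\{i^+,j^+\}$ for $\tau$-equivalent $i,j$. For $V\subseteq X$, let $E_V$ be the conjunction of the equations between $\sim$-equivalent endpoints of $V$.

By the counts above, there are at most $n^{4n/5}2^{O(n)}$ codes, and they can be listed within this time.

**Lemma 6.3.** *For every nogood $\alpha$ of $C$ with domain $V$, there is a code with the following properties. The valuation $\alpha$ satisfies $E_V$. The set $C$ implies either $\neg E_V$, or $E_V\to p\le q$ for some endpoints $p,q$ of $V$ with $\alpha(p)>\alpha(q)$.*

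**Proof.** Run REFUTE on $cl(C)$ and $\alpha$, and take $\approx$, $\tau$ and $u$ at the end of the run. We first build a triple to which Lemma 3.2 applies. We then deal with condition 3.

*Choice of $\sigma$.* If no cycle was merged, put $\sigma=\emptyset$. Otherwise consider the state just before the last merge, in which there is no descending path. Let $\beta$ give each fixed class its value. Let it give each loose class the greatest value of a fixed class from which it can be reached through loose classes. If there is no such fixed class, use one constant smaller than all values of $\alpha$.

Since there is no descending path, $\beta$ respects every arc. So $\beta$ satisfies all plain inequalities. It is constant on the last cycle, and hence on every class of the final relation $\approx$. Let $\sigma$ be its tight set.

Every plain inequality on a merged cycle belongs to $\sigma$. For a guarded inequality on a merged cycle, $\tau$ generates both the guard pair and the pair in the conclusion. Thus $\sigma$ and $\tau$ generate all edges of $K$ and all guard pairs from merged cycles.

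*Choice of $\lambda$.* If a negative clause is returned, let $\lambda$ be generated by its at most two guard pairs.

Suppose that a path is returned. Take as generators of $\lambda$ the guard pairs, if any, of its first and last arcs. Every other guarded inequality on the path has both ends of its conclusion in loose classes, so it joins two open variables. If its guard pair lies in a loose class, that pair is already connected in $K$, by (I).

View each of the remaining guarded inequalities as an edge between open $\tau$-classes. Choose a spanning forest of this graph, and add the guard pairs of its at most $u$ edges as generators of $\lambda$. In an open $\tau$-class, at most one of the two sides lies in a fixed class. So all these guard pairs that meet a given $\tau$-class meet it on the same side. Hence the pairs of the forest, together with $\tau$, generate all of them.

In both cases $\operatorname{rank}\lambda\le u+2$, and the generated relation $\sim$ satisfies the hypothesis of Lemma 3.2. The pairs coming from $\tau$ and $\lambda$ lie within $\approx$. If a cycle was merged, these pairs and those of $\sigma$ are all equal under $\beta$, which extends $\alpha$. So in every case $\alpha$ satisfies $E_V$, and Lemma 3.2 gives the required implication.

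*The rank condition.* Put $R=\operatorname{rank}\tau+\operatorname{rank}\lambda$ and $v=|V|=n-d$. Let $r$ be the rank of the restriction of $\tau$ to $V$. Lemma 6.2 gives
$$R\le2d+2.\tag{6}$$
The relation $\tau$ has $v-r$ classes that meet $V$, and $u$ open classes, which do not meet $V$. So $\operatorname{rank}\tau\le d+r-u$, and
$$R\le d+r+2.\tag{7}$$

If $R\le4n/5+2$, the triple is a code. Otherwise (6) and (7) give $d>2n/5$ and $d+r>4n/5$. Hence
$$2v-r=2n-d-(d+r)<4n/5.$$

In this case we describe the same $E_V$ by another triple. Let $\tau'$ agree with $\tau$ on $V$ and have singleton classes elsewhere. Choose a representative of each of its $v-r$ classes in $V$. Let $\lambda'$ agree with $\sim$ on the $2(v-r)$ endpoints of the representatives and have singleton classes elsewhere. Then $(\emptyset,\tau',\lambda')$ generates the same relation as before on the endpoints of $V$. Its total rank is at most $r+2(v-r)=2v-r$, so it is a code. □

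The resulting algorithm is shown in Fig. 2.

```
Algorithm GLOBAL
Input: A consistent set C of H-constraints in variables X.
Output: An equivalent globally consistent set of disjunctions.
Method:

C' := C
For each subset V of X and each code for C do
    For each formula φ of the form ¬E_V or E_V → p ≤ q,
    where p and q are endpoints of V, do
        If C implies φ then add φ to C'
    End For
End For
Return C'
```

Fig. 2. Enforcing global consistency in $\mathcal H$.

**Theorem 6.1.** *Given a consistent set of $\mathcal H$-constraints in $n$ variables, GLOBAL computes an equivalent globally consistent set of disjunctions of $\mathcal H$-constraints in time $n^{4n/5}2^{O(n)}$.*

**Proof.** Each formula $\phi$ is an Ord-Horn clause. Each of its literals is either an $\mathcal H$-constraint between two variables or has a constant truth value on intervals. So $\phi$ can be written as a disjunction of $\mathcal H$-constraints on $V$, or omitted if it is always true.

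The set $C$ implies $\phi$ exactly when $cl(C)\wedge\neg\phi$ is inconsistent. This is a conjunction of Ord-Horn clauses, whose consistency is decidable in polynomial time [7, 9, 11]. There are $2^n$ sets $V$, and $O(n^2)$ formulas for each set and each code. This gives the time bound.

Only implied constraints are added, so $C'$ is equivalent to $C$. By Lemma 6.3, every nogood with domain $V$ violates a member of $C'(V)$. By Lemma 2.1, $C'$ is globally consistent. □

Theorems 5.1 and 6.1 give the following.

**Corollary 6.1.** *Let $S(n)$ be the least number such that every consistent set of $\mathcal H$-constraints in $n$ variables is equivalent to a globally consistent set of at most $S(n)$ disjunctions. Then*
$$\tfrac45\,n\log n-O(n\log\log n)\ \le\ \log S(n)\ \le\ \tfrac45\,n\log n+O(n).$$
*The same bounds hold for mixed disjunctions.*

## 7. Future research

The following questions remain open.

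- The bounds on $S(n)$ differ by a factor $(\log n)^{O(n)}$. What is the second-order term of $\log S(n)$?
- Which constants replace $4/5$ and $3/4$ for the subclasses between the pointizable subclass and $\mathcal H$?
- Global consistency allows backtrack-free search in every variable order. How many disjunctions are needed if only one order, chosen by the algorithm, must be supported?
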